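\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Gap}{Gap}

\title{An Inexact Frank-Wolfe Algorithm for Block-Separable Self-Concordant Barriers with Near-Optimal Matrix-Vector Complexity}
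\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Frank-Wolfe methods for minimizing the sum of a $\theta$-logarithmically-homogeneous self-concordant barrier and a convex function. The known iteration bounds, with exact or inexact linear minimization, grow like $\theta^2/\epsilon$. We give a method that exploits block structure in the barrier through a randomized inexact oracle whose mean answer varies slowly. For sums of logarithms and log-determinants, the square of the sum of the block parameters is replaced by the sum of their squares. Over the spectrahedron, the oracle costs about as much as one approximate eigenvector. For a sum of $d$ logarithms of positive semidefinite linear forms, we obtain $\Ot(d/\epsilon)$ iterations and $\Ot((d/\epsilon)^{3/2})$ matrix-vector products, using linear memory. Up to logarithms, both counts improve those of Shinde, Narayanan and Saunderson by a factor of $d$. We also prove that the exponent $3/2$ is optimal among all randomized matrix-vector algorithms that return a matrix.
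\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\tag{SC-OPT}\label{opt}
F^\star=\min_x F(x),\qquad F(x)=f(\B(x))+g(x),\qquad f(v)=\sum_{i=1}^m c_if_i(v_i).
\end{equation}
Each $f_i$ is a $2$-self-concordant, $\theta_i$-logarithmically-homogeneous barrier for a proper cone $\K_i$, and each $c_i$ is positive. Thus $f$ is a barrier for $\K=\K_1\times\dots\times\K_m$ with parameter $\theta=\sum_ic_i\theta_i$. A single block is allowed. The map $\B=(\B_1,\dots,\B_m)$ is linear. The function $g$ is closed and convex, with compact domain and finite variation $R_g$ on that domain. We assume that $\B(\dom g)$ lies in $\K$ and meets $\inte\K$.

Frank-Wolfe methods access $g$ through the subproblem
\begin{equation}\tag{Lin-OPT}\label{lin}
\sigma(y)=\max_h\ \ip{y}{\B(h)}-g(h),
\end{equation}
usually with $y=-\nabla f(\B(x^t))$. For $2$-self-concordant $f$, Zhao and Freund~\cite{ZF} proved that $\Oh((\theta+R_g)^2/\epsilon)$ exact solutions of~\eqref{lin}, after an initial phase, give an $\epsilon$-optimal point. Shinde, Narayanan and Saunderson~\cite{SNS} allowed additive errors, relative errors and random failures. Their bound is
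\begin{equation}\label{old}
\Oh\big(F(x^0)-F^\star+(\theta+R_g)^2/\epsilon\big)
\end{equation}
iterations. Here we show that a suitably designed inexact oracle gives a much smaller bound than the exact one when there are many blocks.

\subsection{Questions addressed by this work}\label{sec:questions}
We answer three questions.
\begin{enumerate}
\item Which properties of an inexact oracle remove the quadratic dependence on $\theta$ in~\eqref{old}?
\item For semidefinite programs, can such an oracle be implemented at the cost of an approximate eigenvector?
\item How many matrix-vector products are necessary in total?
\end{enumerate}

\paragraph{Motivating example.}
Let $\Sp=\{X\in\mathbb S^n:X\succeq0,\ \Tr X=1\}$, and let $A_1,\dots,A_d$ be nonzero positive semidefinite matrices. The principal application in~\cite{SNS} is
\begin{equation}\tag{SC-GMean}\label{gmean}
\min_{X\in\Sp}\ -\sum_{i=1}^d\log\ip{A_i}{X}.
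\end{equation}
Their method takes $\Ot(d^2/\epsilon)$ iterations and $\Ot(d^{5/2}/\epsilon^{3/2})$ products with matrices of the form $\sum_iy_iA_i$.

Accuracy of the oracle is not enough to reach $\Ot(d/\epsilon)$ iterations. Take $A_i=e_ie_i^T$, $n=4d$ and $X^0=I/n$. An exact oracle may always answer with some $e_je_j^T$. After at most $d/2$ calls, any convex combination $X$ of $X^0$ and the answers has $dX_{ii}\le1/4$ for at least $d/2$ indices $i\le d$. Hence
\[
F(X)-F^\star\ge\sum_{i=1}^d\big(dX_{ii}-1-\log(dX_{ii})\big)\ge\frac d2\Big(\log4-\frac34\Big)>0.3d .
\]
Our method reaches accuracy $0.3d$ in $\Oh(\log^2d)$ iterations, because one answer of our oracle can improve many blocks at once.

\paragraph{Stable Linear Minimization Oracle.}
We write $\preceq$ for the order given by $\K$, by its dual cone $\K^*$, or by the semidefinite cone, as appropriate. For $s\in\R^m$, the vector $e^{-s}y$ has blocks $e^{-s_i}y_i$.

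\begin{definition}[\texttt{SLMO}]\label{def:slmo}
Fix $k\ge1$, $0<\alpha\le1\le\nu$ and $\tau,\delta\ge0$. On input $y\in\inte\K^*$, an \texttt{SLMO} uses fresh randomness to return $h\in\dom g$. We require a function $\Phi:\inte\K^*\to\R$ with the following property. For every $y$ there is a random vector $w$ with $0\preceq w\preceq\B(h)$ and mean $\bar w$ such that
\begin{enumerate}[label=\textbf{C.\arabic*},ref=C.\arabic*]
\item\label{C1} (accuracy) $\sigma(e^{-\tau}y)-\delta\le\Phi(y)\le\ip{y}{\bar w}-\E g(h)$;
\item\label{C2} (consistency) $\Phi(y')\ge\Phi(y)+\ip{y'-y}{\bar w}$ for all $y'\in\inte\K^*$;
\item\label{C3} (stability) $\Phi(e^{-s}y)\le\Phi(y)-\alpha\sum_is_i\ip{y_i}{\bar w_i}$ for all $s\in[0,1/k]^m$;
\item\label{C4} (second moment) $\E\ip{a}{w_i}^2\le\nu\ip{a}{\bar w_i}^2$ for all $i$ and $a\in\K_i^*$.
\end{enumerate}
\end{definition}

The algorithm sees only $h$; the objects $\Phi$ and $w$ belong to the analysis. Condition~\ref{C1} allows relative error $\tau$ and additive error $\delta$ in expectation. Conditions~\ref{C2}--\ref{C4} are additional to the model of~\cite{SNS}. If $m=1$ and $g$ is an indicator function, the exact oracle satisfies the definition with $\Phi=\sigma$, $k=\nu=1$, $\alpha=1/2$ and $\tau=\delta=0$.

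\subsection{Applications}
Problem~\eqref{gmean} is the semidefinite relaxation for maximizing a geometric mean of quadratic forms on the sphere~\cite{YP}. Error $\epsilon=\eta d$ corresponds to a factor $e^{-\eta}$ in the geometric mean. For fixed $\eta$, the bound of~\cite{SNS} is of order $d$ passes over the data, whereas ours is polylogarithmic. After the usual real embedding of Hermitian matrices, \eqref{gmean} also describes maximum-likelihood quantum state tomography, with $\eta$ the error per measurement. Weights and a linear term, which we allow, arise in Poisson phase retrieval~\cite{ZF}.

\subsection{Contributions}
\begin{itemize}
\item Theorem~\ref{thm:main} bounds the number of \texttt{SLMO} calls for~\eqref{opt}. If the $f_i$ are logarithmic or log-determinant barriers and $\alpha,\nu$ are constants, the bound is
\[
\Ot\Big(k+\max_i\theta_i+\frac1\epsilon\sum_ic_i\theta_i^2\Big).
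\]
General barriers are covered at the price of a factor of at most $\max_i\theta_i$.
\item When $g$ is linear on $\Sp$, we implement \texttt{SLMO} by the Lanczos method with $k=\Ot((\theta+R_g)/\epsilon)$ (Section~\ref{sec:oracle}). For blocks with bounded parameters, \eqref{old} then becomes $\Ot((\theta+R_g)/\epsilon)$.
\item Theorem~\ref{thm:gmean} solves~\eqref{gmean} with $\Ot((d/\epsilon)^{3/2})$ matrix-vector products and $\Oh(n+d)$ working memory. This result involves no oracle assumption and no condition number.
\item Theorem~\ref{thm:lower} shows that $\Omega((d/\epsilon)^{3/2})$ products are necessary once $n$ and $d$ exceed suitable fixed powers of $d/\epsilon$.
\end{itemize}

\subsection{Brief Review of Related Methods}
Dvurechensky, Shtern and Staudigl~\cite{DSS} also analyze barrier Frank-Wolfe steps with an inexact oracle, and their bounds are also quadratic in $\theta+R_g$. The multiplicative gradient method~\cite{LCL,Zhao} solves~\eqref{gmean} in $\Oh(d\log n/\epsilon)$ iterations; see also~\cite{CL}. It needs dense matrix logarithms and exponentials, and hence order $n^2$ memory. Cutting-plane methods~\cite{LSW} on the dual need $\Ot(d)$ approximate eigenvectors, or $\Ot(d^{3/2}/\epsilon^{1/2})$ products, together with order $d^2$ memory. Their product count is below ours for $\epsilon\ll1$ and above it for $\epsilon\gg1$.

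We use several ideas from earlier work. Calling the oracle at an average of gradients appears in~\cite{Lan,LSG}, and randomized smoothing of the Frank-Wolfe oracle appears in~\cite{DBBT}. Our damping step is inspired by the width-independent packing methods of Allen-Zhu and Orecchia~\cite{AO} and Criado, Mart\'inez-Rubio and Pokutta~\cite{CMP}, in which a descent step pays for large gradient coordinates. For diagonal $A_i$, \cite{CMP} obtains $\Ot(d/\epsilon)$ iterations for the dual of~\eqref{gmean} and $\Ot(d^2/\epsilon)$ for~\eqref{gmean} itself.

Carmon, Duchi, Sidford and Tian~\cite{CDST} observed that the mean of a normalized sketch of a matrix exponential is the gradient of a convex spectral function. Our oracle adapts this to matrix powers. Lieb-Thirring inequalities were applied to positive semidefinite programs in~\cite{ALO}. Our lower bound builds on the Wishart method of~\cite{BHSW}. Related lower bounds for eigenspaces and low-rank approximation are in~\cite{SER,ZWZ}.

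\subsection{Notations and Outline}
\paragraph{Notations.}
The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_k$ of a matrix are the spectral, Frobenius and Schatten-$k$ norms. The adjoint of $\B$ is $\B^*$, and $\Ot$ hides logarithmic factors. Operations and memory are counted in exact real arithmetic.

\paragraph{Outline.}
Section~\ref{sec:prelim} collects facts about barriers, and Section~\ref{sec:alg} analyzes the method. Section~\ref{sec:oracle} constructs the oracle, which Section~\ref{sec:app} applies to~\eqref{gmean}. Section~\ref{sec:lower} proves the lower bound.

\section{Preliminaries}\label{sec:prelim}
The assumptions on $f_i$ mean that it is convex, tends to infinity at the boundary of $\K_i$, and satisfies $f_i(tu)=f_i(u)-\theta_i\log t$ and $|\nabla^3f_i(u)[w,w,w]|\le2\|w\|_u^3$. Here $\|w\|_u^2=\ip{w}{\nabla^2f_i(u)w}$. The following facts, for $u\in\inte\K_i$, are in~\cite[Chapter~2]{NN}:
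\begin{gather}
\theta_i\ge1,\qquad-\nabla f_i(u)\in\inte\K_i^*,\qquad\ip{-\nabla f_i(u)}{u}=\theta_i,\label{nn1}\\
\|w\|_u\le\ip{-\nabla f_i(u)}{w}\ \text{ if }w\in\K_i,\qquad u+w\in\K_i\ \text{ if }\|w\|_u\le1.\label{nn2}
\end{gather}
We need three standard consequences.

\begin{lemma}\label{lem:barrier}
Let $u\in\inte\K_i$, $w\in\K_i$ and $a=\ip{-\nabla f_i(u)}{w}$. Then
\begin{enumerate}[label=(\alph*)]
\item $w\preceq au$;
\item $f_i(u+w)\le f_i(u)-\log(1+a)$;
\item $\ip{-\nabla f_i(u')}{w}\le\theta_ia$ whenever $u'\succeq u$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $w\ne0$, so that $a>0$. By~\eqref{nn2}, $u-w/a\in\K_i$, which is (a). Pairing $w\preceq au'$ with $-\nabla f_i(u')$ gives (c). For (b), put $a(t)=\ip{-\nabla f_i(u+tw)}{w}>0$. Then $a'(t)=-\|w\|_{u+tw}^2\ge-a(t)^2$, so $a(t)\ge a/(1+ta)$. Integrate over $[0,1]$.
\end{proof}

For $a\ge0$, let $\psi(a)=a/(1+a)$. This function is increasing and concave, and
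\begin{equation}\label{psi}
\log(1+a)\ge\psi(a)=a-a\psi(a).
\end{equation}

\begin{lemma}\label{lem:moment}
If a random variable $a\ge0$ has mean $\bar a$ and $\E a^2\le\nu\bar a^2$, then $\E[a\psi(a)]\le\nu\bar a\,\E\psi(a)$.
\end{lemma}
\begin{proof}
Assume $\bar a>0$ and define the expectation $\E'[\,\cdot\,]=\E[a\,\cdot\,]/\bar a$. Then $\E'a\le\nu\bar a$. Jensen's inequality gives
\[
\E[a\psi(a)]=\bar a\,\E'\psi(a)\le\frac{\nu\bar a^2}{1+\nu\bar a}
\qquad\text{and}\qquad
\E\psi(a)=\bar a\,\E'\frac1{1+a}\ge\frac{\bar a}{1+\nu\bar a}.\qedhere
\]
\end{proof}

\subsection{Terminology}
\begin{itemize}
\item Duality gap: The function $f_*(y)=\sup_v\{-\ip yv-f(v)\}$ is finite and convex on $\inte\K^*$. By~\eqref{nn1} and logarithmic homogeneity,
\begin{equation}\label{conj}
f_*(-\nabla f(v))=-\theta-f(v),\qquad f_*(e^{-s}y)=f_*(y)+\sum_ic_i\theta_is_i.
\end{equation}
Put $\Gap(x,y)=F(x)+f_*(y)+\sigma(y)$. Evaluating both suprema at an optimal point shows that $\Gap(x,y)\ge F(x)-F^\star$. For $y=-\nabla f(\B(x))$, this is the usual Frank-Wolfe gap.

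\item Block parameters: Let $\chi_i\ge1$ satisfy
\begin{equation}\label{chi}
-\nabla f_i(u')\preceq-\chi_i\nabla f_i(u)\qquad\text{whenever }u'\succeq u\in\inte\K_i.
\end{equation}
By Lemma~\ref{lem:barrier}(c), $\chi_i=\theta_i$ always works. For $-\log$ and $-\log\det$ we can take $\chi_i=1$, since inversion reverses the semidefinite order. Set
\[
\chi=\max_i\chi_i,\qquad\kappa=\max_i\chi_i\theta_i,\qquad\Theta=\sum_ic_i\chi_i\theta_i^2 .
\]

\item Quality of the starting point: Given $x^0\in\dom F$, let $\Lambda\ge1$ satisfy $\B(x)\preceq\Lambda\B(x^0)$ for all $x\in\dom g$. If $G_0$ is the Frank-Wolfe gap at $x^0$, then $\ip{-\nabla f(\B(x^0))}{\B(x)}\le G_0+\theta+R_g$. Lemma~\ref{lem:barrier}(a) therefore permits $\Lambda=(G_0+\theta+R_g)/\min_ic_i$. For $\dom g=\Sp$ and $x^0=I/n$, we can take $\Lambda=n$.
\end{itemize}

\section{Damped Generalized Frank-Wolfe algorithm}\label{sec:alg}
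Algorithm~\ref{alg:main} calls the oracle at a running average of negative gradients. It then shrinks each block of this average by an amount that grows with the size of the answer in that block. It uses no Hessians.

\begin{algorithm}[ht]
\caption{Damped Generalized Frank-Wolfe}\label{alg:main}
\textbf{Input}: $x^0\in\dom F$, step size $\gamma$, damping constant $K$, number of iterations $T$
\begin{algorithmic}[1]
\STATE Set $y^0=-\nabla f(\B(x^0))$.
\FOR{$t=0,\dots,T-1$}
\STATE \textbf{Average.} Set $v^t=\B(x^t)$, $z^t=-\nabla f(v^t)$ and $\tilde y^t=(1-\gamma)y^t+\gamma z^t$.
\STATE \textbf{Step.} Set $h^t=\texttt{SLMO}(\tilde y^t)$ and $x^{t+1}=(1-\gamma)x^t+\gamma h^t$.
\STATE \textbf{Measure.} For each $i$, set $r_i^t=\ip{-\nabla f_i(v_i^t)}{\B_i(h^t)}$ and $s_i^t=K\chi_i\gamma\,\psi(\gamma r_i^t)$.
\STATE \textbf{Damp.} Set $y^{t+1}=e^{-s^t}\tilde y^t$.
\ENDFOR
\STATE \textbf{return} $(x^T,e^{-\tau}y^T)$.
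\end{algorithmic}
\end{algorithm}

\paragraph{Choosing the parameters.}
For $0<\epsilon\le\theta+R_g$, we take
\begin{equation}\label{params}
K=\frac{4\nu}{\alpha},\quad L=\log\frac{4\Lambda(\theta+R_g)}{\epsilon},\quad
\frac1\gamma=K\max\Big\{\chi k,\ 5\kappa L,\ \frac{6\Theta L}{\epsilon}\Big\},\quad T=\Big\lceil\frac L\gamma\Big\rceil.
\end{equation}
Then $L\ge\max\{1,\log\Lambda\}$, $\gamma\le1/4$ and $s^t\in[0,1/k]^m$.

Since $(1-\gamma)^Tv^0\preceq v^t\preceq\Lambda v^0$, the vectors $v^t$ stay in a compact subset of $\inte\K$. Hence $y^t$ and $\tilde y^t$ stay in a compact subset of $\inte\K^*$. The function $\Phi$ is convex by~\ref{C2}, and therefore continuous. All expectations below are thus finite.

\subsection{Convergence Analysis of Algorithm~\ref{alg:main}}
We track the potential
\[
\Psi_t=F(x^t)+f_*(y^t)+\Phi(y^t).
\]
Damping lowers $\Phi$ and raises $f_*$. The decrease will cancel the curvature term of the Frank-Wolfe step, which is the source of $(\theta+R_g)^2$ in~\eqref{old}. The increase will telescope separately in each block.

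Both arguments use one inequality. Write $v_i^{t+1}=(1-\gamma)(v_i^t+\frac{\gamma}{1-\gamma}\B_i(h^t))$. Logarithmic homogeneity, Lemma~\ref{lem:barrier}(b), \eqref{psi} and $-\log(1-\gamma)\le\gamma+\gamma^2$ give
\begin{equation}\label{block}
f_i(v_i^{t+1})\le f_i(v_i^t)+\theta_i(\gamma+\gamma^2)-\psi(\gamma r_i^t).
\end{equation}
This holds however large $r_i^t$ is, so the step may leave the Dikin ellipsoid.

\subsubsection{Bounding the total damping}
\begin{lemma}\label{lem:damp}
On every run of the algorithm, and for every $i$,
\[
\sum_{t<T}s_i^t\le3K\chi_i\theta_i\gamma L\le\frac35,\qquad\text{and}\qquad\tilde y_i^t\succeq\frac{z_i^t}{4\chi_i}\quad\text{for }0\le t<T.
\]
\end{lemma}
\begin{proof}
Since $v_i^T\preceq\Lambda v_i^0$, Lemma~\ref{lem:barrier}(b) gives $f_i(v_i^T)\ge f_i(v_i^0)-\theta_i\log\Lambda$. Also $T(\gamma+\gamma^2)\le(L+\gamma)(1+\gamma)\le2L$. Summing~\eqref{block} yields $\sum_t\psi(\gamma r_i^t)\le3\theta_iL$. With~\eqref{params}, this proves the first claim.

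Every product of damping factors in block $i$ is therefore at least $e^{-3/5}>1/2$. Unrolling the recursion gives
\[
\tilde y_i^t\succeq\frac12\Big((1-\gamma)^{t+1}z_i^0+\gamma\sum_{j=0}^t(1-\gamma)^{t-j}z_i^j\Big).
\]
For $j\le t$ we have $v_i^t\succeq(1-\gamma)^{t-j}v_i^j$. The gradient is homogeneous of degree $-1$, so~\eqref{chi} implies $z_i^j\succeq\chi_i^{-1}(1-\gamma)^{t-j}z_i^t$. The second claim now follows from
\[
(1-\gamma)^{2t+1}+\gamma\sum_{j=0}^t(1-\gamma)^{2j}=(1-\gamma)^{2t+1}+\frac{1-(1-\gamma)^{2t+2}}{2-\gamma}\ge\frac12.\qedhere
\]
\end{proof}

\subsubsection{Controlling the potential}
\begin{lemma}\label{lem:step}
Let $\E_t$ denote expectation given the history before the oracle call in iteration $t$. Then
\[
\E_t\Psi_{t+1}\le(1-\gamma)\Psi_t+\theta\gamma^2+\sum_ic_i\theta_i\,\E_ts_i^t .
\]
\end{lemma}
\begin{proof}
We omit the index $t$. Let $w,\bar w$ be given by Definition~\ref{def:slmo} at $\tilde y$, and put $a_i=\gamma\ip{-\nabla f_i(v_i)}{w_i}$. Then $0\le a_i\le\gamma r_i$ and $c_i\E a_i=\gamma\ip{z_i}{\bar w_i}$.

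\paragraph{The primal step.} We have $\psi(\gamma r_i)\ge\psi(a_i)=a_i-a_i\psi(a_i)$. By~\eqref{block} and the convexity of $g$,
\begin{equation}\label{s1}
\E F(x^{t+1})\le F(x)+\gamma\big(\theta-\ip z{\bar w}+\E g(h)-g(x)\big)+\theta\gamma^2+\sum_ic_i\E[a_i\psi(a_i)].
\end{equation}

\paragraph{Averaging.} Convexity and~\eqref{conj} give
\begin{equation}\label{s2}
f_*(\tilde y)\le(1-\gamma)f_*(y)-\gamma\big(\theta+f(v)\big).
\end{equation}
By~\ref{C2}, $\Phi(\tilde y)\le\Phi(y)+\ip{\tilde y-y}{\bar w}$. By~\ref{C1}, $\Phi(\tilde y)\le\ip{\tilde y}{\bar w}-\E g(h)$. Combine these with weights $1-\gamma$ and $\gamma$, and use $\tilde y-(1-\gamma)y=\gamma z$:
\begin{equation}\label{s3}
\Phi(\tilde y)\le(1-\gamma)\Phi(y)+\gamma\big(\ip z{\bar w}-\E g(h)\big).
\end{equation}
The sum of~\eqref{s1}--\eqref{s3} is
\begin{equation}\label{s4}
\E F(x^{t+1})+f_*(\tilde y)+\Phi(\tilde y)\le(1-\gamma)\Psi_t+\theta\gamma^2+\sum_ic_i\E[a_i\psi(a_i)].
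\end{equation}

\paragraph{Damping.} Condition~\ref{C3} holds for every $s\in[0,1/k]^m$, so it applies to each realization of $s^t$. The vectors $\tilde y$ and $\bar w$ are fixed by the history. Using $s_i\ge K\chi_i\gamma\psi(a_i)$ and Lemma~\ref{lem:damp}, we get
\begin{align*}
\Phi(\tilde y)-\E\Phi(y^{t+1})&\ge\alpha\sum_i\E[s_i]\ip{\tilde y_i}{\bar w_i}
\ge\frac{\alpha K}4\sum_i\gamma\ip{z_i}{\bar w_i}\,\E\psi(a_i)\\
&=\sum_ic_i\,\nu\,\E[a_i]\,\E\psi(a_i)\ge\sum_ic_i\E[a_i\psi(a_i)].
\end{align*}
The last step uses~\ref{C4} and Lemma~\ref{lem:moment}. By~\eqref{conj}, $f_*(y^{t+1})=f_*(\tilde y)+\sum_ic_i\theta_is_i$. Substituting both relations into~\eqref{s4} completes the proof.
\end{proof}

\subsection{Iteration complexity of Algorithm~\ref{alg:main}}
\begin{theorem}\label{thm:main}
Let $0<\epsilon\le\theta+R_g$. With an \texttt{SLMO} and the parameters~\eqref{params}, Algorithm~\ref{alg:main} satisfies
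\[
\E F(x^T)-F^\star\le\E\Gap(x^T,e^{-\tau}y^T)\le\epsilon+\tau\theta+\delta
\]
after
\[
T=\Oh\Big(\frac\nu\alpha\Big(\chi kL+\kappa L^2+\frac{\Theta L^2}{\epsilon}\Big)\Big)
\]
oracle calls.
\end{theorem}
\begin{proof}
Condition~\ref{C1} and $w\preceq\B(h)$ imply $\Phi\le\sigma$. Also $\ip{z^0}{\B(x)}\le\Lambda\theta$ on $\dom g$. Hence
\[
\Psi_0\le g(x^0)-\theta+\sigma(z^0)\le\Lambda(\theta+R_g).
\]
Iterate Lemma~\ref{lem:step} and apply Lemma~\ref{lem:damp}. Since $(1-\gamma)^T\le e^{-L}$ and $\theta\le\Theta$,
\[
\E\Psi_T\le e^{-L}\Lambda(\theta+R_g)+\theta\gamma+3K\gamma L\Theta\le\frac\epsilon4+4K\gamma L\Theta\le\epsilon .
\]
Finally, \eqref{conj} and~\ref{C1} give $\Gap(x^T,e^{-\tau}y^T)\le\Psi_T+\tau\theta+\delta$.
\end{proof}

\section{Implementing \texttt{SLMO}}\label{sec:oracle}
Now let $\dom g=\Sp$, with $g$ affine on $\Sp$. After adding a constant, we can write $g(X)=-\ip CX$ with $0\preceq C\preceq R_gI$. Any known upper bound can serve as $R_g$. For $y\in\inte\K^*$, set
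\[
Y=\B^*(y)+C,\qquad\text{so that}\qquad\sigma(y)=\lambda_{\max}(Y).
\]
Because $\B(\Sp)\subseteq\K$, we have $\B_i^*(a)\succeq0$ for $a\in\K_i^*$. Because $I\succeq X$ for all $X\in\Sp$, we have $\B(I)\in\inte\K$. Thus $Y$ is positive semidefinite and nonzero.

Let $k=2q+1\ge3$ be an odd integer. Algorithm~\ref{alg:oracle} runs the Lanczos method from a random start, as does the oracle of~\cite{SNS}. It uses the Krylov space to approximate a fixed power of $Y$ applied to that start.

\begin{algorithm}[ht]
\caption{\texttt{SLMO} over $\Sp$}\label{alg:oracle}
\textbf{Input}: $Y$, exponent $k=2q+1$, failure probability $p\in(0,1)$
\begin{algorithmic}[1]
\STATE Draw $\Xi\in\R^{n\times10}$ with independent standard normal entries. Set $N=\lceil\sqrt{k\log(23kn^2/p)}\rceil$.
\STATE Apply the Lanczos method to the map $U\mapsto YU$, with the Frobenius inner product and start $\Xi$. Let $V$ be the resulting orthonormal basis of $\operatorname{span}\{\Xi,Y\Xi,\dots,Y^N\Xi\}$, and $J$ the tridiagonal matrix.
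\STATE Set $\widehat U=\|\Xi\|_F\,VJ^qe_1$.
\STATE \textbf{return} $H=\dfrac{k}{k+1}\dfrac{\widehat U\widehat U^T}{\|\widehat U\|_F^2}+\dfrac1{k+1}\dfrac In$.
\end{algorithmic}
\end{algorithm}

\subsection{A random matrix power}
We first study the exact power $U=Y^q\Xi$. Define
\[
Z=\frac{UU^T}{\ip{\Xi}{Y^k\Xi}^{1-1/k}\|\Xi\|_F^{2/k}},\qquad\bar Z(Y)=\E Z,\qquad
\phi(Y)=\E\Big[\Big(\frac{\ip{\Xi}{Y^k\Xi}}{\|\Xi\|_F^2}\Big)^{1/k}\Big].
\]

\begin{lemma}\label{lem:power}
Let $Y\succeq0$ be nonzero, and write $\bar Z=\bar Z(Y)$.
\begin{enumerate}[label=(\alph*)]
\item Almost surely, $Z\preceq UU^T/\|U\|_F^2$.
\item $\phi(Y)=\ip Y{\bar Z}\ge(2n)^{-1/k}\lambda_{\max}(Y)$, and $\phi(Y')\ge\ip{Y'}{\bar Z}$ for every $Y'\succeq0$.
\item $\E\ip AZ^2\le13\ip A{\bar Z}^2$ for every $A\succeq0$.
\item If $0\preceq D\preceq Y/k$, then $\phi(Y-D)\le\phi(Y)-\frac5{36}\ip D{\bar Z}$.
\end{enumerate}
\end{lemma}
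\begin{proof}
By rotational invariance, assume $Y=\diag(\lambda_1,\dots,\lambda_n)$ with $\lambda_1$ largest. Let $10\omega_j$ be the squared norm of row $j$ of $\Xi$. The $10\omega_j$ are independent chi-squared variables with ten degrees of freedom, so
\begin{equation}\label{moments}
\E\omega_j=1,\quad\E\omega_j^2=\frac65,\quad\E\omega_j^{-1}=\frac54,\quad
\E\omega_j^4\,\E\omega_j^{-4}=\frac{10\cdot12\cdot14\cdot16}{8\cdot6\cdot4\cdot2}=70.
\end{equation}
Changing the sign of a row of $\Xi$ shows that $\bar Z$ is diagonal. Moreover,
\[
Z_{jj}=\frac{\omega_j\lambda_j^{k-1}}{(\sum_l\omega_l\lambda_l^k)^{1-1/k}(\sum_l\omega_l)^{1/k}}.
\]
For $\mu\in\R^n_+$, H\"older's inequality gives
\begin{equation}\label{holder}
\sum_j\mu_jZ_{jj}\le\Big(\frac{\sum_j\omega_j\mu_j^k}{\sum_j\omega_j}\Big)^{1/k},
\end{equation}
with equality for $\mu=\lambda$.

\paragraph{Proving (a) and (b).}
Taking all $\mu_j=1$ gives $\Tr Z\le1$, which proves (a). The equality case gives $\phi(Y)=\ip Y{\bar Z}$. By~\eqref{moments}, $\E[\sum_j\omega_j/\omega_1]\le2n$. Jensen's inequality then yields $\phi(Y)\ge\lambda_1(2n)^{-1/k}$.

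Now let $\mu$ be the diagonal of $Y'$. By~\eqref{holder}, $\ip{Y'}{\bar Z}\le\phi(\diag\mu)$. The function $\mu\mapsto\phi(\diag\mu)$ is convex and permutation invariant. The diagonal of a symmetric matrix is a convex combination of permutations of its eigenvalues. Hence $\phi(\diag\mu)\le\phi(Y')$.

\paragraph{Proving (c).}
Put $P=P(Y)=Y^{k-1}/\|Y\|_k^{k-1}$, $\beta=n^{-1/k}$ and $\pi_j=\lambda_j^k/\|Y\|_k^k$. Then
\[
Z=\frac{\beta\,P^{1/2}\Xi\Xi^TP^{1/2}}{10M},\qquad M=\Big(\sum_j\pi_j\omega_j\Big)^{1-1/k}\Big(\frac1n\sum_j\omega_j\Big)^{1/k}.
\]
The weights $\pi_j'=(1-1/k)\pi_j+1/(kn)$ sum to one. The inequality of arithmetic and geometric means gives
\[
\prod_j\omega_j^{\pi_j'}\le M\le\sum_j\pi_j'\omega_j,\qquad\text{and hence}\qquad M^{-4}\le\sum_j\pi'_j\omega_j^{-4}.
\]
Thus $\E[\omega_jM]\le6/5$, and Cauchy-Schwarz gives $\E[\omega_j/M]\ge5/6$. This means $\bar Z\succeq\frac56\beta P$.

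Let $Q=\ip{P^{1/2}AP^{1/2}}{\Xi\Xi^T}/10$. Diagonalizing $P^{1/2}AP^{1/2}$ shows that $Q$ is $\ip AP$ times a convex combination of copies of $\omega_1$. Therefore
\[
\E\ip AZ^2\le\beta^2\big(\E Q^4\,\E M^{-4}\big)^{1/2}\le\sqrt{70}\,\beta^2\ip AP^2\le9\beta^2\ip AP^2 .
\]
This proves (c), since $9(6/5)^2<13$. It also shows that
\begin{equation}\label{compare}
\tfrac56\beta P(Y)\preceq\bar Z(Y)\preceq3\beta P(Y).
\end{equation}

\paragraph{Proving (d).}
Write $D=Y^{1/2}EY^{1/2}$ with $0\preceq E\preceq I/k$, so that $(I-E)^k\preceq I-kE/2$. The Lieb-Thirring inequality~\cite{LT} states that $\Tr[(Y^{1/2}AY^{1/2})^k]\le\Tr[Y^kA^k]$ for $A,Y\succeq0$. With $A=I-E$, it gives
\[
\|Y-D\|_k^k\le\|Y\|_k^k-\tfrac k2\ip D{Y^{k-1}}.
\]
By concavity of the $k$th root, $\|Y\|_k-\|Y-D\|_k\ge\frac12\ip D{P(Y)}$.

By (b), the continuous function $t\mapsto\phi(Y-tD)$ is convex on $[0,1]$, with subgradient $-\ip D{\bar Z(Y-tD)}$. The derivative of $\|Y-tD\|_k$ is $-\ip D{P(Y-tD)}$. Integrating and using~\eqref{compare} twice, we obtain
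\[
\phi(Y)-\phi(Y-D)\ge\tfrac56\beta\big(\|Y\|_k-\|Y-D\|_k\big)\ge\tfrac5{12}\beta\ip D{P(Y)}\ge\tfrac5{36}\ip D{\bar Z}.\qedhere
\]
\end{proof}

\subsection{Correctness and cost of Algorithm~\ref{alg:oracle}}
\begin{lemma}\label{lem:oracle}
On each input, Algorithm~\ref{alg:oracle} agrees with probability at least $1-p$ with an \texttt{SLMO} whose parameters are $k$ and
\[
\alpha=\tfrac19,\qquad\nu=13,\qquad\tau=\log(6n)/k,\qquad\delta=\tau R_g .
\]
It computes $\widehat U$ with $\Oh(N)$ products with $Y$, a further $\Oh(Nn\log k)$ operations, and $\Oh(n)$ memory.
\end{lemma}
\begin{proof}
\textbf{The reference oracle.} Let the reference oracle follow Algorithm~\ref{alg:oracle} if
\begin{equation}\label{good}
\Big\|\frac{\widehat U\widehat U^T}{\|\widehat U\|_F^2}-\frac{UU^T}{\|U\|_F^2}\Big\|\le\frac1{kn},
\end{equation}
and use $U$ in place of $\widehat U$ otherwise. By Lemma~\ref{lem:power}(a), its output always satisfies $H\succeq\frac k{k+1}Z$. Set
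\[
w=\tfrac k{k+1}\B(Z),\qquad\Phi(y)=\tfrac k{k+1}\phi(\B^*(y)+C).
\]
Then $0\preceq w\preceq\B(H)$. Lemma~\ref{lem:power}(b) gives~\ref{C2}. Since $C\succeq0$, it also gives the upper bound in~\ref{C1}. For the lower bound, note that $\frac k{k+1}\ge e^{-1/k}$ and $2e<6$, so
\[
\sigma(e^{-\tau}y)=\lambda_{\max}\big(e^{-\tau}Y+(1-e^{-\tau})C\big)\le e^{-\tau}\lambda_{\max}(Y)+\tau R_g\le\Phi(y)+\delta .
\]
For~\ref{C3}, apply Lemma~\ref{lem:power}(d) to $D=\sum_i(1-e^{-s_i})\B_i^*(y_i)\preceq Y/k$. Here $s_i\le1/3$, so $1-e^{-s_i}\ge5s_i/6$, and $\frac5{36}\cdot\frac56>\frac19$. For~\ref{C4}, apply Lemma~\ref{lem:power}(c) to $A=\B_i^*(a)$.

\textbf{Probability of agreement.} Some polynomial of degree at most $N$ approximates $t^q$ on $[-1,1]$ within $2e^{-N^2/(2q)}$~\cite[Theorem~3.3]{SV}. The Lanczos formula is exact for polynomials of degree at most $N$. The spectra of $Y$ and $J$ lie in $[0,\lambda_1]$. With the notation of the preceding proof, we thus have
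\[
\|\widehat U-U\|_F\le4\lambda_1^qe^{-N^2/k}\|\Xi\|_F,\qquad\|U\|_F\ge\lambda_1^q\|\Xi\|_F\Big(\frac{\omega_1}{\sum_j\omega_j}\Big)^{1/2}.
\]
By Markov's inequality, $\sum_j\omega_j/\omega_1\le2n/p$ with probability at least $1-p$. The left side of~\eqref{good} is then at most
\[
\frac{4\|\widehat U-U\|_F}{\|U\|_F}\le16\sqrt{\frac{2n}p}\cdot\frac p{23kn^2}\le\frac1{kn}.
\]

\textbf{Cost.} The minimal polynomial of $Y$ has degree at most $n$, so $J$ has order at most $\min\{N+1,n\}$. One pass of the three-term recurrence computes $J$ without storing $V$. To find $J^qe_1$, reduce $t^q$ modulo the characteristic polynomial of $J$ by repeated squaring, and apply Horner's rule. This takes $\Oh(Nn\log k)$ operations and $\Oh(n)$ memory. A second pass regenerates $V$ and accumulates $\widehat U$.
\end{proof}

\begin{prop}\label{prop:spec}
Let $0<\epsilon\le\theta+R_g$, $\rho=(\theta+R_g)/\epsilon$ and $L=\log(32n\rho)$. Let $k$ be the least odd integer that is at least $8\rho\log(6n)$. Run Algorithm~\ref{alg:main} from $I/n$, using $\epsilon/8$ in~\eqref{params} and Algorithm~\ref{alg:oracle} with $p=1/(4T)$. Then
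\[
T=\Oh\big(L^2(\chi\rho+\kappa+\Theta/\epsilon)\big),
\]
and the returned pair has duality gap at most $\epsilon$ with probability at least $1/2$.
\end{prop}
\begin{proof}
With the reference oracle, Theorem~\ref{thm:main} bounds the expected gap by $\epsilon/8+\tau(\theta+R_g)\le\epsilon/4$. The gap is nonnegative, so it exceeds $\epsilon$ with probability at most $1/4$. The actual run differs from the reference run with probability at most $Tp=1/4$.
\end{proof}

\section{Application of Algorithm~\ref{alg:main} to~\eqref{gmean}}\label{sec:app}
We include arbitrary positive weights and a linear term:
\begin{equation}\tag{SC-GMean-Lin}\label{gmeanlin}
\min_{X\in\Sp}\ -\sum_{i=1}^dc_i\log\ip{A_i}X-\ip CX,\qquad0\preceq C\preceq R_gI .
\end{equation}
The traces of the data matrices are part of the input. A \emph{query} multiplies one vector by each data matrix. A product with $Y$ takes one query.

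\begin{theorem}\label{thm:gmean}
Let $\rho=(\sum_ic_i+R_g)/\epsilon\ge1$ and $L=\log(32n\rho)$. With probability at least $1/2$, the method of Proposition~\ref{prop:spec} finds an $\epsilon$-optimal solution $X$ of~\eqref{gmeanlin} using
\[
\Oh(\rho L^2)\ \text{iterations}\qquad\text{and}\qquad\Oh(\rho^{3/2}L^3)\ \text{queries}.
\]
Beyond forming products with $Y$ and the $A_i$, it takes $\Oh(nL+d)$ operations per query. It can return $F(X)$ and a sample from $\mathcal N(0,X)$ using $\Oh(n+d)$ working memory. The best of $\lceil\log_2(1/\bar p)\rceil$ independent runs succeeds with probability at least $1-\bar p$, with the same memory bound. For~\eqref{gmean}, $\rho=d/\epsilon$.
\end{theorem}
\begin{proof}
\textbf{Outer and inner complexity.} Here $\chi=\kappa=1$ and $\Theta=\theta$. Proposition~\ref{prop:spec} gives $T=\Oh(\rho L^2)$. Since $k=\Oh(\rho L)$ and $\log(knT)=\Oh(L)$, we have $N=\Oh(\rho^{1/2}L)$. Evaluating $\B(H^t)$ and $\ip C{H^t}$ takes ten more queries, together with the traces. The counts now follow from Lemma~\ref{lem:oracle}.

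\textbf{Memory.} The iteration depends on $X^t$ only through $v^t\in\R^d$. We store $v^t$, $y^t$ and $\ip C{X^t}$. As in~\cite{SNS21}, we represent $X^t$ by a Gaussian vector:
\[
\xi^0\sim\mathcal N(0,I/n),\qquad\xi^{t+1}=\sqrt{1-\gamma}\,\xi^t+\sqrt\gamma\,\zeta^t,\qquad\zeta^t\sim\mathcal N(0,H^t).
\]
A fresh sample $\zeta^t$ costs $\Oh(n)$, because $H^t$ is a multiple of $I$ plus a factored matrix of rank at most ten. Given the oracle answers, $\xi^T\sim\mathcal N(0,X^T)$. The choice among independent runs depends only on the values $F(X^T)$, so it preserves this conditional law.
\end{proof}

If $X$ itself is wanted, its low-rank factors can be written out as they are produced.

\section{A Lower Bound for~\eqref{gmean}}\label{sec:lower}
We now consider arbitrary randomized algorithms that know the traces $\Tr A_i$ and make adaptive queries $u\mapsto(A_1u,\dots,A_du)$. Their time and memory are unrestricted.

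\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,C_0,\eta_0>0$ with the following property. Let $0<\eta\le\eta_0$, let $n\ge2\eta^{-3/2}$ be even, let $d\ge C_0n^4$, and put $\epsilon=\eta d$. Suppose that an algorithm makes at most $Q$ queries and, on every instance of~\eqref{gmean} of this size, returns an $\epsilon$-optimal $X\in\Sp$ with probability at least $1/2$. Then $Q\ge c_0(d/\epsilon)^{3/2}$.
\end{theorem}

For the smallest permitted $n$, Theorems~\ref{thm:gmean} and~\ref{thm:lower} differ by a factor $\Oh(\log^3(d/\epsilon))$. The hard instance has two groups of terms. One forces a solution to spread over order $1/\eta$ directions. The other requires those directions to lie near an edge of the spectrum of an unknown matrix.

\begin{lemma}\label{lem:design}
There are $d_0=\Oh(n^4)$ positive definite matrices $B_j$ such that $\Gamma(X)=-\frac1{d_0}\sum_j\log\ip{B_j}X$ satisfies
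\[
\tfrac1{80}\|X\|_F^2\le\Gamma(X)\le\tfrac12\|X\|_F^2\qquad\text{for all }X\in\Sp .
\]
\end{lemma}
\begin{proof}
There is a uniform probability space of size $\Oh(n^4)$ carrying $2n$ unbiased, $8$-wise independent signs $\varepsilon_j,\varepsilon_j'$~\cite{ABI}. Let $a_j=(\varepsilon_j+\varepsilon'_j)/\sqrt2$. Take one matrix $(I+aa^T)/2$ for each point of this space.

Put $t=(a^TXa-1)/2\ge-1/2$. Since $\E a_j^2=1$ and $\E a_j^4=2$,
\[
\E t=0,\qquad\E t^2=\frac14\sum_jX_{jj}^2+\frac12\sum_{j\ne l}X_{jl}^2\in\Big[\frac{\|X\|_F^2}4,\frac{\|X\|_F^2}2\Big].
\]
Thus $\Gamma(X)=\E[t-\log(1+t)]$. For $t\ge-1/2$,
\[
\frac{t^2}{2(1+|t|)}\le t-\log(1+t)\le t^2,
\]
which gives the upper bound.

Bonami's inequality~\cite[Chapter~9]{OD} states that $\E t^4\le81(\E t^2)^2$ for quadratic polynomials in independent signs. It remains valid under $8$-wise independence, as $t^4$ has degree at most eight. By Cauchy-Schwarz, $\E|t|^3\le9(\E t^2)^{3/2}\le9\E t^2$. A second application of Cauchy-Schwarz gives
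\[
\Gamma(X)\ge\frac{(\E t^2)^2}{2(\E t^2+\E|t|^3)}\ge\frac{\E t^2}{20}.\qedhere
\]
\end{proof}

The next lemma limits how quickly queries can find directions near the edge. It is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:wishart}
Let $W=GG^T$, where $G\in\R^{r\times(r+1)}$ has independent $\mathcal N(0,1/r)$ entries. Let $V=(u_1,\dots,u_N)$ have orthonormal columns, where $N\le r/2$ and each $u_j$ depends only on $Wu_1,\dots,Wu_{j-1}$ and independent randomness. For $0<\lambda\le1$, the expected number of eigenvalues of $V^TWV$ in $[0,\lambda]$ is at most $6N\sqrt\lambda$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
All constants below are absolute, and $\eta_0$ is taken sufficiently small.

\textbf{The instance.} Let $r=n/2$ and $l=\lceil1/\eta\rceil$. Draw $W$ as in Lemma~\ref{lem:wishart}, and set
\[
A=\diag(I-W/18,\ W/18).
\]
Use $\lfloor d/(2d_0)\rfloor$ copies of the family in Lemma~\ref{lem:design}, and let all remaining data matrices equal $A$. Then, for some $\pi\in[1/4,1/2]$,
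\begin{equation}\label{hard}
F(X)/d=\pi\Gamma(X)-(1-\pi)\log\ip AX .
\end{equation}
The traces reveal nothing about $W$, since $\Tr A=r$. Each query can be answered with two products with $W$.

We use two Gaussian estimates. First, $\Pr[\sqrt r\|G\|>\sqrt r+\sqrt{r+1}+t]\le e^{-t^2/2}$~\cite{DS}. Second, the $j$th smallest singular value of an $r\times r$ standard Gaussian matrix is $\Oh(j/\sqrt r)$ with probability $1-e^{-\Omega(j)}$; see~\cite{Sz} and~\cite[Theorem~1.6]{Wei}. Apply the latter with $j=l+1$ to the first $r$ columns of $\sqrt rG$, and use interlacing for the last column. With probability at least $9/10$, we then have $W\preceq9I$, and $W$ has $l$ eigenvalues of size $\Oh(l^2/r^2)=\Oh(\eta)$. Call this event $\mathcal E$.

\textbf{Near-optimal solutions.} On $\mathcal E$, the instance is valid and $I-A\succeq\diag(W,W)/18$. Place $1/l$ times the projector onto those $l$ eigenvectors in the first diagonal block. This feasible point shows that $F^\star/d=\Oh(\eta)$. Both terms in~\eqref{hard} are nonnegative, so every $\epsilon$-optimal $X$ satisfies
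\begin{equation}\label{spread}
\|X\|_F^2\le C_1\eta,\qquad\ip{I-A}X\le-\log\ip AX\le C_1\eta .
\end{equation}
The sum $X'$ of its two diagonal blocks is positive semidefinite with trace one. It satisfies $\|X'\|_F^2\le2C_1\eta$ and $\ip W{X'}\le18C_1\eta$.

\textbf{Reduction to Lemma~\ref{lem:wishart}.} Run the algorithm for at most $Q$ queries whether or not $\mathcal E$ holds, and use $X=I/n$ if it gives no feasible output. Sample $l$ unit eigenvectors $\xi_j$ of $X'$ independently, with probabilities equal to the eigenvalues. Multiply each by $W$, and put $\widehat X=\frac1l\sum_j\xi_j\xi_j^T$. Over this sampling,
\[
\E\widehat X=X',\qquad\E\|\widehat X\|_F^2\le\|X'\|_F^2+1/l .
\]
By Markov's inequality, there is a constant $C_2$ such that
\begin{equation}\label{sample}
\|\widehat X\|_F^2\le C_2\eta\qquad\text{and}\qquad\ip W{\widehat X}\le C_2\eta
\end{equation}
with overall probability at least $\frac9{10}\cdot\frac12\cdot\frac12>\frac15$.

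We have used at most $N=2Q+l$ products with $W$. If $N>r/2$, the theorem follows from $r\ge\eta^{-3/2}$. Otherwise, orthonormalize the queried vectors in order, and pad them to obtain $V$ as in Lemma~\ref{lem:wishart}. The range of $\widehat X$ lies in that of $V$.

Set $\lambda=2C_2\eta\le1$, and let $\Pi$ be the spectral projector of $V^TWV$ for $[0,\lambda]$. Then
\[
\ip W{\widehat X}\ge\lambda\big(1-\ip{\Pi}{V^T\widehat XV}\big).
\]
Under~\eqref{sample}, this gives $\frac12\le\ip\Pi{V^T\widehat XV}\le(C_2\eta\operatorname{rank}\Pi)^{1/2}$. Lemma~\ref{lem:wishart} now yields
\[
\frac1{20C_2\eta}\le\E\operatorname{rank}\Pi\le6(2Q+l)\sqrt{2C_2\eta}.
\]
Since $l\le2/\eta$, we conclude that $Q=\Omega(\eta^{-3/2})$.
\end{proof}

\begin{remark}
The same instances show that $\Omega(d/\epsilon)$ updates of bounded rank are necessary. Suppose that $X=bI/n+X_1$ is $\epsilon$-optimal, with $b\ge0$ and $X_1\succeq0$. By~\eqref{spread}, $b\le2C_1\eta\le1/2$ and $\|X_1\|_F^2\le C_1\eta$. Hence $X_1$ has rank at least $1/(4C_1\eta)$.
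\end{remark}

\section{Discussion}
A stable inexact oracle lets the curvature of a block-separable barrier be paid for one block at a time. For~\eqref{gmean}, this removes a factor of $d$ from the bounds of~\cite{SNS}, up to logarithms, and keeps the memory linear.

The results have some limits. Theorem~\ref{thm:main} asks more of the oracle than accuracy, and the example in Section~\ref{sec:questions} shows that some such requirement is needed. We have constructed an efficient oracle only for affine $g$ on the spectrahedron. Our constants are large, and we have not tested the method numerically. The lower bound requires $d$ to be large relative to $d/\epsilon$, and it concerns algorithms that return a matrix. It leaves open the best complexity at small absolute error, and the complexity of returning only a Gaussian sample.

\appendix
\section{Proof of Lemma~\ref{lem:wishart}}\label{app}
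Condition on the independent randomness. We compare Gaussian elimination on $W$ and on $W+\lambda I$, in the order $u_1,u_2,\dots$. Let $E_j=\{u_1,\dots,u_j\}^\perp$, and let $W_j$ be the Schur complement of $W$ on $E_j$, with $W_0=W$. With respect to $E_{j-1}=\R u_j\oplus E_j$, write
\[
W_{j-1}=\begin{pmatrix}a_j^2&a_jb_j^T\\a_jb_j&b_jb_j^T+W_j\end{pmatrix},\qquad a_j>0 .
\]
Given the earlier answers, knowing $Wu_j$ is equivalent to knowing $(a_j,b_j)$.

The partition theorem for Wishart matrices~\cite[Theorem~3.2.10]{Mu} says the following. If $W_{j-1}$ is Wishart with scale $I/r$ and $r+2-j$ degrees of freedom, then $a_j$, $b_j$ and $W_j$ are independent. Moreover, $ra_j^2$ is chi-squared with $r+2-j$ degrees of freedom, $b_j\sim\mathcal N(0,I/r)$ on $E_j$, and $W_j$ is Wishart with one fewer degree of freedom. By rotational invariance and induction, this description holds at every step, given the earlier answers. Denote that conditional expectation by $\E_j$, and put $\beta_j=(r-j)/r\in[1/2,1]$. Then
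\[
\E_jb_j=0,\qquad\E_j\|b_j\|^2=\beta_j,\qquad\E_ja_j^{-2}=1/\beta_j .
\]

We claim that the Schur complement of $W+\lambda I$ on $E_j$ is $W_j+\lambda I+S_j$, where $S_j\succeq0$ is determined by the first $j$ answers. This holds for $j=0$ with $S_0=0$. For the induction step, write
\[
S_{j-1}=\begin{pmatrix}s&c^T\\c&S'\end{pmatrix},\qquad x_j=s+\lambda .
\]
The next pivot is $a_j^2+x_j$, and elimination gives
\[
S_j=S'+b_jb_j^T-\frac{(c+a_jb_j)(c+a_jb_j)^T}{a_j^2+x_j}.
\]
This is a Schur complement of the positive semidefinite matrix $S_{j-1}+\lambda u_ju_j^T+(a_ju_j+b_j)(a_ju_j+b_j)^T$, which proves the claim.

The quantities $x_j$ and $c$ are determined before the $j$th answer. Take traces and conditional expectations. The term linear in $b_j$ vanishes, and we drop the nonpositive term containing $\|c\|^2$. By concavity of $\psi$,
\begin{align*}
\E_j\Tr S_j-\Tr S_{j-1}&\le\lambda-x_j+\beta_j\,\E_j\psi(x_j/a_j^2)\\
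&\le\lambda-x_j+\frac{\beta_jx_j}{\beta_j+x_j}
=\lambda-\frac{x_j^2}{\beta_j+x_j}\le\lambda-\frac{x_j^2}{1+x_j}.
\end{align*}
All these terms are integrable, because $0\le\Tr S_j\le\sum_{i\le j}\|b_i\|^2$. Summing and using $S_N\succeq0$ gives $\sum_j\E[x_j^2/(1+x_j)]\le N\lambda$. Let $\bar x=\frac1N\sum_j\E x_j$. By convexity, $\bar x^2/(1+\bar x)\le\lambda$, so $\bar x\le\lambda+\sqrt\lambda\le2\sqrt\lambda$.

Finally, let $\mu_1,\dots,\mu_N$ be the eigenvalues of $V^TWV$. A determinant is the product of the pivots, so
\[
\E\sum_j\log\Big(1+\frac\lambda{\mu_j}\Big)=\E\log\frac{\det(V^TWV+\lambda I)}{\det(V^TWV)}
=\E\sum_j\log\Big(1+\frac{x_j}{a_j^2}\Big)\le\sum_j\frac{\E x_j}{\beta_j}\le4N\sqrt\lambda .
\]
Each $\mu_j\le\lambda$ contributes at least $\log2$ to the first sum, and $4/\log2<6$. \qed

\end{document}
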